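# A Short Convergence Proof for γ-FedHT: Hard-Threshold Compression as a Gradient Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** γ-FedHT, due to Lu et al., is FedAVG with Error-Feedback and a hard-threshold compressor whose threshold follows the stepsize. Its main theorem bounds the last-iterate error for strongly convex objectives, and the published proof rests on five lemmas from the analysis of FedAVG. We give a self-contained proof from one descent inequality and three second-moment estimates, and obtain smaller constants. The published proof uses two premises that its theorem does not list, one on the aggregation weights and one on stored residuals. Our bound holds without them and implies the published inequality with them. Counterexamples show that neither can be dropped from that inequality. We also give a short proof of the companion non-convex bound, and prove the $\mathcal O(1/T)$ rate for arbitrary weights and participation.

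## I. Introduction

Federated Learning (FL) saves communication through local steps, client sampling and compression. Hard-threshold compression is attractive because it needs only one pass over the coordinates [2]. Lu et al. [1] tie the threshold to a decaying stepsize, add Error-Feedback (EF), and call the method γ-FedHT.

Their main result is Theorem 1 of [1], the strongly convex bound. Its proof follows the distance to the minimizer. It imports Lemmas 1–5 of Li et al. [3], separates local steps from communication steps, and carries the threshold schedule through an induction.

We follow the function value instead. *The averaged model performs SGD on the global objective, and both client drift and compression enter as a bias in the gradient.* The descent inequality for biased SGD [4] then gives the recursion directly.

This paper contributes the following:

- A short proof of the main theorem of [1], in a stronger form (Theorem 1). The whole argument is Secs. IV and V-C.
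- A short proof of the non-convex bound of [1], with its dependence on stored residuals made explicit (Theorem 2).
- The $\mathcal O(1/T)$ rate announced in [1], which its displayed inequality does not imply (Theorem 3).
- Counterexamples showing that both bounds of [1] are false once the premises used in their proofs are removed (Sec. VI).

## II. Preliminaries

**The optimization problem:** We minimize $f=\sum_{i=1}^n p_if_i$ on $\mathbb R^d$, where $p_i\ge0$ and $\sum_ip_i=1$. We write $f^*=\inf f>-\infty$.

**The hard-threshold compressor:** Fix a horizon $T$, non-increasing stepsizes $\gamma_t$, and parameters $\lambda_0\ge0$ and $\alpha\ge1$. As in [1], the compressor used at time $t\ge1$ satisfies, for every $y$,

$$\mathbb E\|C_t(y)-y\|^2\le d\gamma_t^2\lambda_t^2,\qquad \lambda_t^2=\lambda_0^2\,\frac{\gamma_t^\alpha(\gamma_0\gamma_T)^{\alpha/2}}{\gamma_t^{2\alpha}+(\gamma_0\gamma_T)^\alpha}\le\frac{\lambda_0^2}2. \tag{1}$$

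The hard threshold, which keeps the coordinates of magnitude above $\gamma_t\lambda_t$, has this property. Dropping $\gamma_t^{2\alpha}$ from the denominator and using $(\gamma_t/\gamma_0)^\alpha\le\gamma_t/\gamma_0$ gives

$$d\gamma_t^2\lambda_t^2\le K\gamma_t^3,\qquad K:=\frac{d\lambda_0^2R}{\gamma_0},\qquad R:=\Big(\frac{\gamma_0}{\gamma_T}\Big)^{\alpha/2}. \tag{2}$$

**The γ-FedHT iteration:** A round starts at a multiple $s$ of $E$, with all local models $x_s^i$ equal to the server model $x_s$. At step $t$ of the round, client $i$ computes a stochastic gradient $g_t^i$ at $x_t^i$ and moves to $x_s+u_t^i$, where $u_t^i=-\sum_{l=s}^t\gamma_lg_l^i$.

At the last step $t=s+E-1$, a uniformly random set $\mathcal S$ of $S$ clients uploads. With $w_i=\frac nSp_i\mathbf 1\{i\in\mathcal S\}$,

$$\begin{aligned}e_{t+1}^i&=e_t^i+u_t^i-C_{t+1}(e_t^i+u_t^i)\qquad(i\in\mathcal S),\\ x_{t+1}&=x_s+\sum_iw_i\,(u_t^i+e_t^i-e_{t+1}^i).\end{aligned} \tag{3}$$

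The residuals $e_t^i$ start at zero and otherwise do not change. The pseudo-code of [1] misprints the server's sign and the point where gradients are evaluated. On both we follow its Eqs. (6)–(7).

As in [3], we let every client compute and draw $\mathcal S$ at the end of the round, which does not change the law of the server model. We put $x_t=\sum_ip_ix_t^i$ for all $t$. This is the sequence bounded in the proof of [1], and it is the server model whenever $E$ divides $t$.

## III. Motivation

Two questions guide the analysis:

- What does the published theorem presuppose?
- Which parts of its proof can be avoided?

### A. Two Premises of the Published Proof

We measure the imbalance of the weights by $\nu$, where $\nu=1$ if $S=n$ and $\nu=n\max_ip_i$ otherwise. We measure the staleness of the residuals by any $\theta\ge0$ such that

$$\sum_ip_i\,\mathbb E\|e_t^i\|^2\le\theta^2K\gamma_t^3\qquad(t\le T). \tag{4}$$

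Such a $\theta$ always exists, and Lemma 2 gives an explicit value.

*The proof in [1] takes place at $\nu=\theta=1$.* Its Eq. (7) aggregates with weights $1/S$, which agrees with (3) when $p_i=1/n$. Its Eq. (11) bounds the stored residuals by the current value $d\gamma_t^2\lambda_t^2$, although they were formed earlier. We keep both parameters free.

### B. Why Function Values Help

Distances to the minimizer lead to the one-step lemma of [3], which uses the convexity of each $f_i$ and compares local and global optima. Function values need only smoothness and the Polyak–Łojasiewicz (PL) inequality for $f$ [5]. This route costs a factor $L/\mu$, but [1] pays the same factor when it converts distance into function value.

## IV. γ-FedHT as Biased SGD

On steps without communication, put $w_i=p_i$. The second line of (3) then holds at every step. Write $g_t^i=\nabla f_i(x_t^i)+\xi_t^i$. Since $x_s+\sum_ip_iu_t^i=x_t-\gamma_t\sum_ip_ig_t^i$, we have

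$$x_{t+1}=x_t-\gamma_t\bar g_t+\delta_t+\zeta_t, \tag{5}$$

where

$$\bar g_t=\sum_ip_i\nabla f_i(x_t^i),\qquad \delta_t=\sum_iw_i(e_t^i-e_{t+1}^i),\qquad \zeta_t=\sum_i(w_i-p_i)u_t^i-\gamma_t\sum_ip_i\xi_t^i.$$

For fixed vectors $y_i$, the weights satisfy

$$\mathbb Ew_i=p_i,\qquad\sum_iw_i\le\nu,\qquad\mathbb E\Big\|\sum_i(w_i-p_i)y_i\Big\|^2\le\frac\nu S\sum_ip_i\|y_i\|^2. \tag{6}$$

Only the last claim needs a check, and only at a communication step with $S<n$. There $\mathbb Ew_iw_j=\pi p_ip_j$ for $i\ne j$, where $\pi=\frac{n(S-1)}{S(n-1)}\in[0,1]$. The left side therefore equals $(\pi-1)\|\sum_ip_iy_i\|^2+(\frac nS-\pi)\sum_ip_i^2\|y_i\|^2$, and the claim follows.

## V. Theoretical Analysis

### A. Regularity Assumptions

**Assumption 1** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Gradient noise). Given the past, the $\xi_t^i$ are independent and centered, with $\mathbb E\|\xi_t^i\|^2\le\sigma^2$.

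**Assumption 3** (Gradient norm). $\mathbb E\|g_t^i\|^2\le G^2$ for all $i$ and all $t<T$.

**Assumption 4** (PL inequality). $f$ has a minimizer $x^*$, and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, where $0<\mu\le L$.

Assumption 3 is imposed along the run, as in [3], because no strongly convex function has a bounded gradient on all of $\mathbb R^d$. Assumption 4 is weaker than the $\mu$-strong convexity assumed in [1].

### B. Convergence Rates

**Theorem 1** (Strongly convex case). *Let Assumptions 1–4 hold. Put $\kappa=L/\mu$, $b=\max\{12\kappa,E\}-1$, $\gamma_t=\frac3{\mu(t+b)}$ and $\Delta_1=\mathbb E\|x_1-x^*\|^2$. For every $T\ge1$,*

$$\mathbb Ef(x_T)-f^*\le\frac\kappa{T+b}\Big\{\frac9{2\mu}\Big[B_\nu+\frac{\nu(1+\theta)^2K}L\Big]+\frac{\mu(1+b)}2\Delta_1\Big\}, \tag{7}$$

*where $B_\nu=\sum_ip_i^2\sigma^2+2(E-1)^2G^2+\frac{4\nu}SE^2G^2$. In particular, if $\nu=1$ and $\theta\le3$, then*

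$$\mathbb Ef(x_T)-f^*\le\frac\kappa{T+b}\Big\{\frac9\mu\Big[\Big(1+\frac{\gamma_0\mu}2\Big)B+\Big(\frac12+\frac{2(\gamma_0/\gamma_T)^{\alpha/2}}{\mu\gamma_0}\Big)D\Big]+\frac{\mu(1+b)}2\Delta_1\Big\}, \tag{8}$$

*where $B=\sum_ip_i^2\sigma^2+6L\Gamma+8(E-1)^2G^2+\frac4SE^2G^2$, $D=4d\lambda_0^2$ and $\Gamma=f^*-\sum_ip_i\inf f_i\ge0$.*

**Remark 1.** Inequality (8) is Theorem 1 of [1]. In the setting $\nu=\theta=1$ of its proof, (7) removes $\Gamma$ and divides the compression term by at least $4\kappa$.

**Remark 2.** Lemma 2 shows that $\theta\le3$ is automatic if $S=n$ or $2nE/S\le E+b$. Examples 1 and 2 show that (8) can fail when $\theta$ or $\nu$ is large.

The other two results use the total stored residual $m_t=\frac nS\sum_ip_ie_t^i$. Note that $\delta_t=m_t-m_{t+1}$. In the next theorem, as in the corresponding proof in [1], time counts rounds and the stepsize is constant within a round.

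**Theorem 2** (Non-convex case). *Let Assumptions 1 and 2 hold, with $\nu=1$ and non-increasing stepsizes $\gamma_r\le\frac1{8LE}$. Suppose that $\sum_ip_i\mathbb E\|\nabla f_i(x_r)-\nabla f(x_r)\|^2\le\Gamma_n$ and $\mathbb E\|m_r\|^2\le M\gamma_r^2$ for all $r<T$. Then*

$$\min_{r<T}\mathbb E\|\nabla f(x_r)\|^2\le\frac2{\gamma_{T-1}TE}\Big[f(x_0)-f^*+c_1\sum_{r<T}\gamma_r^2+(c_2+c_3)\sum_{r<T}\gamma_r^3\Big], \tag{9}$$

*where $c_1=L(E\sigma^2+E^2\Gamma_n/S)$, $c_2=\frac52L^2E^2(\sigma^2+E\Gamma_n)$ and $c_3=\frac32EL^2M$.*

**Remark 3.** Theorem 2 of [1] has the form (9) with an extra nonnegative term. Its leading factor is $1/c$, where its proof requires $c<\frac12$. In place of $c_1,c_2,c_3$ it has

$$LE^2\Big(\sigma^2+\frac{3\Gamma_n}S\Big),\qquad\frac52\Big(n\sum_ip_i^2\Big)L^2E^2(\sigma^2+6E\Gamma_n),\qquad\frac{2Ld\lambda_0^2}{\gamma_0}\Big(\frac{\gamma_0}{\gamma_{T-1}}\Big)^{\alpha/2}.$$

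Hence (9) implies it term by term whenever $M\le10d\lambda_0^2$. The proof in [1] bounds the gap between the virtual and actual iterates by a single residual, which amounts to $M=d\lambda_0^2/2$. That value is valid for $S=n$, but not in general (Example 3).

**Remark 4.** For a constant stepsize, (1) and Jensen's inequality allow $M=(n/S)^2d\lambda_0^2/2$. A stepsize of order $T^{-1/2}$ then gives the rate $\mathcal O(1/\sqrt T)$ for every $S$.

**Theorem 3** (The $\mathcal O(1/T)$ rate). *Use the assumptions and stepsizes of Theorem 1, with any weights and any $S$. Put $\chi=1+\frac{2nE}{S(E+b)}$ and $M=\frac12(n\chi/S)^2d\lambda_0^2$. Then*

$$\mathbb Ef(x_T)-f^*\le\frac1{T+b}\Big[\frac{9\kappa}\mu(B_\nu+M)+2b\,(f(x_0)-f^*)\Big].$$

**Remark 5.** Since $\gamma_0/\gamma_T=(T+b)/b$, the right side of (8) has order $T^{\alpha/2-1}$ for fixed $\lambda_0>0$. Theorem 3 gives order $1/T$ for every $\alpha$. Thus, when $\lambda_0>0$ and all other constants are fixed, (8) holds for all large $T$ with no condition on $\nu$ or $\theta$.

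### C. Proof of Theorem 1

The following is the descent lemma for biased SGD [4], in a form that lets the bias depend on the noise.

**Lemma 1.** *Let $0<\gamma\le\frac1{2L}$, and let $y,a,\zeta$ be square-integrable random vectors with $\mathbb E[\zeta\mid y]=0$. Then*

$$\mathbb Ef(y-\gamma a+\zeta)\le\mathbb Ef(y)-\frac\gamma2\mathbb E\|\nabla f(y)\|^2+\frac\gamma2\mathbb E\|a-\nabla f(y)\|^2+L\,\mathbb E\|\zeta\|^2.$$

*Proof.* Smoothness and $\frac L2\|\zeta-\gamma a\|^2\le\frac\gamma2\|a\|^2+L\|\zeta\|^2$ give

$$f(y-\gamma a+\zeta)\le f(y)+\langle\nabla f(y),\zeta-\gamma a\rangle+\tfrac\gamma2\|a\|^2+L\|\zeta\|^2.$$

Complete the square in $a$ and take expectations. ∎

We apply the lemma to (5), with $y=x_t$ and $a=\bar g_t-\delta_t/\gamma_t$. This is allowed because $\zeta_t$ is centered given the past, and $b\ge11\kappa$ gives $\gamma_t\le\frac1{2L}$. Three second moments are needed. Let $s$ be the start of the current round. Since $t-s\le E-1\le b$, we have $\gamma_s\le2\gamma_t$.

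*Drift.* The mean $x_t$ minimizes the weighted mean squared distance to the $x_t^i$. Also, $x_t^i-x_s$ is a sum of at most $E-1$ steps, each of mean square at most $4\gamma_t^2G^2$. Hence

$$\mathbb E\|\bar g_t-\nabla f(x_t)\|^2\le L^2\sum_ip_i\mathbb E\|x_t^i-x_t\|^2\le L^2\sum_ip_i\mathbb E\|x_t^i-x_s\|^2\le4L^2\gamma_t^2(E-1)^2G^2. \tag{10}$$

*Noise.* Likewise $\mathbb E\|u_t^i\|^2\le4\gamma_t^2E^2G^2$. The two sums in $\zeta_t$ are orthogonal, because the weights are drawn last. By (6) and Assumption 2,

$$\mathbb E\|\zeta_t\|^2\le\gamma_t^2\Big(\frac{4\nu}SE^2G^2+\sum_ip_i^2\sigma^2\Big). \tag{11}$$

*Compression.* The term $\delta_t$ vanishes unless clients upload. In that case the old residuals are independent of the weights and obey (4). The new ones have conditional mean square at most $K\gamma_t^3$, by (1) and (2). The Cauchy–Schwarz and Minkowski inequalities give

$$\mathbb E\|\delta_t\|^2\le\nu\,\mathbb E\sum_iw_i\|e_t^i-e_{t+1}^i\|^2\le\nu(1+\theta)^2K\gamma_t^3. \tag{12}$$

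By (10) and (12), the bias term of Lemma 1 satisfies

$$\frac{\gamma_t}2\mathbb E\|a-\nabla f(x_t)\|^2\le\gamma_t\mathbb E\|\bar g_t-\nabla f(x_t)\|^2+\frac{\mathbb E\|\delta_t\|^2}{\gamma_t}\le\gamma_t^2\big[2L(E-1)^2G^2+\nu(1+\theta)^2K\big].$$

Put $h_t=\mathbb Ef(x_t)-f^*$. Lemma 1, (11) and the PL inequality now give, at every step,

$$h_{t+1}\le(1-\mu\gamma_t)h_t+Q\gamma_t^2,\qquad Q=LB_\nu+\nu(1+\theta)^2K. \tag{13}$$

Let $V=\frac{9Q}{2\mu^2}+(1+b)h_1$. Then $h_t\le V/(t+b)$ holds at $t=1$. If it holds at $t$, then with $k=t+b\ge3$,

$$h_{t+1}\le\Big(1-\frac3k\Big)\frac Vk+\frac{2V}{k^2}=\frac{(k-1)V}{k^2}\le\frac V{k+1}. \tag{14}$$

Smoothness gives $h_1\le L\Delta_1/2$, which proves (7). If $\nu=1$ and $\theta\le3$, then $B_\nu\le B$ and $(1+\theta)^2K/(2L)\le2RD/(\mu\gamma_0)$, which proves (8). ∎

### D. Proof of Theorem 2

Fix a round and drop its index. Put $\eta=E\gamma\le\frac1{8L}$ and $A=\mathbb E\|\nabla f(x)\|^2$. For the local iterates $y_j^i$, $0\le j<E$, put

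$$q_j^i=\nabla f_i(y_j^i)-\nabla f_i(x),\qquad\rho^2=\max_j\sum_ip_i\mathbb E\|y_j^i-x\|^2.$$

We have $y_j^i-x=-\gamma\sum_{l<j}(\nabla f_i(x)+\xi_l^i)-\gamma\sum_{l<j}q_l^i$. Orthogonality of the noise and Minkowski's inequality give $\rho\le\eta(A+\Gamma_n+\sigma^2/E)^{1/2}+\eta L\rho$. Thus

$$\rho^2\le\tfrac{64}{49}\eta^2(A+\Gamma_n+\sigma^2/E). \tag{15}$$

By (3), the virtual iterate $z=x+m$ of [6], [7] moves to $z^+=z-\eta v$, where $v=\frac1E\sum_{i,j}w_i(\nabla f_i(x)+\xi_j^i+q_j^i)$. Since $\nu=1$, the weights sum to one. Apply (6) to the vectors $\nabla f_i(x)-\nabla f(x)$, and Jensen's inequality to the noise and drift, to get

$$\mathbb E\|v\|^2\le2(A+\Gamma_n/S+\sigma^2/E)+2L^2\rho^2.$$

For any vectors $a,p,q$,

$$\langle a+p,a+q\rangle\ge\tfrac34\|a\|^2-\tfrac32(\|p\|^2+\|q\|^2),$$

because the difference is $\|\frac a2+p+q\|^2+\frac12\|p-q\|^2$. Take $a=\nabla f(x)$, $p=\nabla f(z)-\nabla f(x)$ and $q=\frac1E\sum_{i,j}p_iq_j^i$. The left side then has the same mean as $\langle\nabla f(z),v\rangle$. By smoothness,

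$$\mathbb Ef(z^+)\le\mathbb Ef(z)-\tfrac34\eta A+\tfrac32\eta L^2(M\gamma^2+\rho^2)+L\eta^2\big(A+\Gamma_n/S+\sigma^2/E+L^2\rho^2\big).$$

The terms in $\rho^2$ total at most $\frac{13}8\eta L^2\rho^2$, which is at most $\frac52L^2\eta^3(A+\Gamma_n+\sigma^2/E)$ by (15). The coefficient of $\eta A$ is therefore at most $-\frac34+\frac18+\frac5{128}<-\frac12$. Hence

$$\tfrac12E\gamma A\le\mathbb Ef(z)-\mathbb Ef(z^+)+c_1\gamma^2+(c_2+c_3)\gamma^3.$$

Sum over the rounds, using $z_0=x_0$ and $\gamma_r\ge\gamma_{T-1}$. ∎

### E. Proof of Theorem 3

**Lemma 2.** *Use the stepsizes of Theorem 1, with $\chi$ and $M$ as in Theorem 3. Then (4) holds with $\theta=\chi^{3/2}$, and with $\theta=2^{3/2}$ if $S=n$. Moreover, $\mathbb E\|m_t\|^2\le M\gamma_t^2$ for all $t\le T$.*

*Proof.* Look back from time $t$, and let $J$ count the draws until one contains client $i$, adding independent fictitious draws before the start. Then $J$ is geometric with mean $n/S$, so $\mathbb EJ^3\le6(n/S)^3\le(2n/S)^3$.

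Either $e_t^i=0$, or it was formed at a time $\tau\ge E$ with $t-\tau\le JE$. In the second case,

$$\frac{\gamma_\tau}{\gamma_t}=1+\frac{t-\tau}{\tau+b}\le1+\frac{JE}{E+b}.$$

The right side has $L^3$ norm, and hence $L^2$ norm, at most $\chi$. If $S=n$, then $\tau$ is the start of the current round and the ratio is at most $2$.

Given all the draws, (1) and (2) bound the mean square of $e_t^i$ by both $K\gamma_\tau^3$ and $d\lambda_0^2\gamma_\tau^2/2$. The first bound gives the values of $\theta$. The second gives the last claim, since $\|m_t\|^2\le(n/S)^2\sum_ip_i\|e_t^i\|^2$. ∎

For $z_t=x_t+m_t$, identity (5) becomes $z_{t+1}=z_t-\gamma_t\bar g_t+\zeta_t$. We have

$$\sum_ip_i\|x_t^i-z_t\|^2=\sum_ip_i\|x_t^i-x_t\|^2+\|m_t\|^2,$$

so (10) holds at $z_t$ with the extra term $L^2M\gamma_t^2$. Lemma 1 with $y=z_t$ and $a=\bar g_t$ gives the recursion (13) for $\mathbb Ef(z_t)-f^*$, now with $Q=L(B_\nu+M/4)$. Starting the induction (14) at $t=0$ yields

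$$\mathbb Ef(z_T)-f^*\le\frac1{T+b}\Big[\frac{9Q}{2\mu^2}+b\,(f(x_0)-f^*)\Big].$$

Smoothness and its consequence $\|\nabla f\|^2\le2L(f-f^*)$ give $f(x_T)-f^*\le2(f(z_T)-f^*)+L\|m_T\|^2$. Finally, $L\,\mathbb E\|m_T\|^2\le\frac{9\kappa M}{11\mu(T+b)}$ by Lemma 2, and the theorem follows. ∎

## VI. Counterexamples

All three examples have $d=S=\alpha=1$ and $f_i(x)=x^2/2$, and use the hard threshold. Thus $L=\mu=1$ and $\Gamma=\Gamma_n=0$. In the first two, $b=11$ and $\gamma_t=3/(t+11)$.

**Example 1 (stale residuals break (8)).** Let $E=1$, $n=T\ge4$, $p_i=1/n$, $x_0=-1$ and $\lambda_0^2=4R$. The oracle returns $x\pm2\lambda_0$ with equal probabilities if $0<x\le\lambda_0$, and $x$ otherwise. It never returns a value in $(0,\lambda_0]$.

Write $\ell_t=\gamma_t\lambda_t$ and $\beta_t=(t+11)/(T+11)$. By (1), $2\le\lambda_t^2\le4\gamma_t/\gamma_T$. Therefore

$$\sum_{t=1}^T\beta_t\ell_t\le2\sum_{t=1}^T\sqrt{\gamma_t\gamma_T}\le12. \tag{16}$$

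Let $\varepsilon_t$ be the residual formed at time $t$, so that $|\varepsilon_t|\le\ell_t$. If its owner is uploading for the first time, the choice of oracle forces $\varepsilon_t\ge0$. The owner has uploaded before with probability at most $t/T\le\beta_t$.

With probability at least $\frac12$, the first $k=\lfloor\sqrt T\rfloor$ sampled clients are distinct. On this event nothing is transmitted up to time $k$, because $\gamma_{t-1}\le\ell_t$, and so $\varepsilon_t=\gamma_{t-1}$ for $t\le k$. Hence

$$\mathbb E\varepsilon_t\ge\tfrac12\gamma_{t-1}\mathbf 1\{t\le k\}-\beta_t\ell_t. \tag{17}$$

For $t\le T$, put

$$\Phi_t=\prod_{l=t}^{T-1}(1-\gamma_l)=\prod_{j=8}^{10}\frac{t+j}{T+j}\in\big[(t/T)^3,\ \beta_t\big],$$

and put $\Phi_t=0$ for $t>T$. Let $t'$ be the next upload time of the owner of $\varepsilon_t$. Unrolling (3), with $\xi_t$ the noise of the sampled client, gives

$$x_T=-\Phi_0-\sum_{t<T}\gamma_t\Phi_{t+1}\xi_t+\sum_{t=1}^T(\Phi_{t'}-\Phi_t)\,\varepsilon_t.$$

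The time $t'$ is independent of $\varepsilon_t$. For $t\le k$, it equals each integer in $(T/2,T]$ with probability at least $\frac1{4T}$, so $\mathbb E\Phi_{t'}\ge\frac1{64}$. By (16) and (17),

$$\mathbb Ex_T\ge\frac1{128}\sum_{t<k}\gamma_t-25.$$

Thus $\mathbb Ef(x_T)-f^*=\Omega(\log^2T)$.

The right side of (8), however, stays bounded. The same unrolling at any time $t$ gives $|x_t|\le1+2\lambda_0+\sum_l\ell_l=\mathcal O(\lambda_0\log T)$. So $\sigma$ and $G$ are $\mathcal O(T^{1/4}\log T)$, while $\Delta_1=1$ and $RD/(T+11)=16/11$.

**Example 2 (unbalanced weights break (8)).** Let $p_1=\frac12$, $E=T=2$, $\lambda_0=\sigma=0$ and $x_0=1$. Then $G=1$, and the right side of (8) does not depend on $n$. With probability $1/n$, client 1 is sampled and $x_2=1-5n/22$. So $\mathbb Ef(x_2)\to\infty$ as $n\to\infty$.

**Example 3 (the non-convex bound must depend on $n/S$).** Let $E=1$, $n=T^2$, $p_i=1/n$, $\sigma=0$, $x_0=1$ and $\lambda_0=2$, with the constant stepsize $T^{-1/2}$. With probability at least $\frac12$ no client is sampled twice, and then nothing is ever transmitted. The left side of (9) is at least $\frac12$, whereas Theorem 2 of [1] bounds it by $\mathcal O(T^{-1/2})$.

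## VII. Related Works

**Analysis of FedAVG:** The work [3] is the basis of the proof in [1]. Drawing the sample last, the estimates (10) and (11), and the form of the induction (14) come from there, and the drift estimate goes back to [8]. We reprove these and avoid the one-step lemma of [3]. The work [9] studies uncompressed local SGD under the PL inequality. Our proof of Theorem 2 follows the round-by-round pattern of [10].

**Biased gradients:** The work [4] proves the descent lemma for biased SGD and combines it with the PL inequality for constant stepsizes. It is the closest to our argument in method. The work [11] treats a bounded compression error as a gradient bias in distributed gradient descent, and suggests extending [3] in this way. Our contribution is to cast γ-FedHT, including its residuals, in this form and to show that doing so recovers the full bound of [1]. We know of no other proof of that bound.

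**Error-Feedback:** The virtual iterate used for Theorems 2 and 3 is from [6], [7]. The works [2] and [12] apply it to absolute compressors. The work [13] combines it with local steps for contractive compressors, using a separate memory-contraction lemma. The work [14] identifies stale residuals as a cause of slowdown under partial participation, which is the effect behind Examples 1 and 3. The work [15] refutes a residual bound for a different EF method under decreasing stepsizes.

## VIII. Conclusion

The main theorem of [1] follows from one descent inequality once drift and compression are treated as a gradient bias. The proof needs no convexity of the local objectives and improves the constants. It also shows how weight imbalance and stale residuals enter the bound. Neither can be ignored in general, but for fixed problem constants γ-FedHT still converges at the rate $\mathcal O(1/T)$.
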